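# A Short Convergence Proof for a Hybrid Algorithm for the Monotone Nonlinear Complementarity Problem without Uniqueness and Nondegeneracy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Dan, Yamashita and Fukushima for the monotone nonlinear complementarity problem (NCP). Their algorithm combines the proximal point algorithm with an inexact Levenberg-Marquardt method. The theorem concerns a solvable NCP whose mapping is monotone on $\Re^n$ and has a locally Lipschitzian Jacobian. Under two local error bounds and a uniform accuracy condition on the linear systems, it asserts superlinear or quadratic convergence, even when solutions are degenerate and nonisolated. The earlier proof rests on theorems from three other papers. We replace them by two elementary lemmas and one induction. In a separate argument, we show that the second error bound follows from the first.

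## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a point $x$ with

$$\mathrm{NCP}(F):\qquad x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0 .$$

We assume throughout that the solution set $X^*$ is nonempty and that $F$ is continuously differentiable and monotone, that is, $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\Re^n$.

A solution $x^*$ partitions the indices into

$$P^*:=\{i\mid x_i^*>0\},\qquad N^*:=\{i\mid F_i(x^*)>0\},\qquad C^*:=\{i\mid x_i^*=F_i(x^*)=0\},$$

and it is degenerate when $C^*\neq\emptyset$. Near $x^*$, every solution of the smooth system

$$G(x):=\begin{pmatrix}F_{P^*\cup C^*}(x)\\ x_{N^*\cup C^*}\end{pmatrix}=0 \tag{1.1}$$

solves NCP($F$). Dan, Yamashita and Fukushima [2] based a hybrid algorithm on this fact. It estimates the index sets from the iterates of the proximal point algorithm (PPA), and then applies the inexact Levenberg-Marquardt method (ILMM) to the estimated system. Their main result [2, Theorem 3.1] establishes superlinear or quadratic convergence under local error bounds for NCP($F$) and for (1.1). Its proof invokes the convergence theory of the PPA from [16], the identification theorem of [15], and a convergence theorem and a lemma for the ILMM from [3]. We know of no other proof.

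In this paper, we prove the theorem directly from the definitions. For the steps $s^k=x^{k+1}-x^k$ of the PPA and the residual $H_F$ of the NCP, we obtain the chain

$$\|s^k\|=O(\|H_F(x^k)\|),\qquad \|H_F(x^k)\|=O(\alpha^k\|s^{k-1}\|), \tag{1.2}$$

where $\alpha\in(0,1)$ is a parameter of the algorithm. Both the convergence of the PPA and the identification of the index sets can be read off from (1.2). Exact proximal points, error bounds for the subproblems and a separate rate theorem are not needed. For the ILMM we estimate a single step by Taylor's formula. One induction then gives the acceptance of all steps and the quadratic rate.

Several ingredients come from earlier work. Comparing inexact proximal iterates with a fixed solution goes back to Rockafellar [14], and Luque [11] obtained rates without uniqueness. Shifting a point by its natural residual is the device behind Pang's error bound [13]; see also [10, Lemma 2.1]. Identification by a threshold that dominates the error is due to Facchinei, Fischer and Kanzow [5], and the threshold used here is that of [15]. Recent identification results for degenerate convex programs appear in [4]. Quadratic convergence of the Levenberg-Marquardt method under an error bound is known from [17, 3, 6, 7, 9] and is surveyed in [8]. Our Lemma 3.2 is therefore not a new result, and its proof borrows from Fischer [7] the idea of estimating the gradient of the least-squares function. Our contribution is the direct derivation and use of (1.2), the resulting short proof, and Theorem 3.2, which shows that the error bound for NCP($F$) implies the one for (1.1).

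The rest of the paper is arranged as follows. Section 2 states the assumptions and the algorithm. Sections 3.1–3.3 contain the complete proof of the convergence theorem. Section 3.4, on which that proof does not depend, removes the second error bound. Section 4 closes with some remarks.

## 2 Preliminaries

This section fixes the setting of [2]. Norms are Euclidean, $B(x,\delta)$ is a closed ball, $F'$ is the Jacobian of $F$, and minima of vectors are taken componentwise.

### 2.1 Error bound for NCP

Let $\phi:\Re^2\to\Re$ satisfy

$$\nu_1|\min\{a,b\}|\le|\phi(a,b)|\le\nu_2|\min\{a,b\}|\qquad\forall a,b\in\Re \tag{2.1}$$

for some $\nu_1,\nu_2>0$, and let $H_F(x)$ have the components $\phi(x_i,F_i(x))$.

**Assumption 2.1** (i) *$F'$ is locally Lipschitzian.*
(ii) *There are $b_H,c_H>0$ such that $b_H\,\mathrm{dist}(x,X^*)\le\|H_F(x)\|$ whenever $\|H_F(x)\|\le c_H$.*

### 2.2 The PPA and the index sets

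Fix $0<\beta<\alpha<1$. Given $x^k$, the PPA forms $F^k(x):=F(x)+c_k(x-x^k)$ and finds $x^{k+1}$ with

$$\|H_{F^k}(x^{k+1})\|\le\beta^k\min\{1,\|x^{k+1}-x^k\|\}. \tag{2.2}$$

The choice in [2] is $c_k=\alpha^k$. We allow $\alpha^{k+1}\le c_k\le\alpha^k$, so that it does not matter whether the steps are counted from 0 or from 1. With $\rho_k:=\sqrt{\|H_F(x^k)\|/\alpha^k}$, the estimated index sets are

$$\begin{aligned}
P^k&:=\{i\mid x_i^k>\rho_k,\ F_i(x^k)\le\rho_k\},\\
N^k&:=\{i\mid x_i^k\le\rho_k,\ F_i(x^k)>\rho_k\},\\
C^k&:=\{i\mid x_i^k\le\rho_k,\ F_i(x^k)\le\rho_k\}.
\end{aligned} \tag{2.3}$$

Let $G^k$ be the mapping (1.1) formed with these sets, and let $Y^k$ be its zero set.

### 2.3 The hybrid algorithm

**Algorithm Hybrid** [2]

**Step 0:** Fix $M_1,M_2>0$, $\gamma\in(0,1)$, $\sigma\in[1,2]$ and $x^0\in\Re^n$. Put $P^0=N^0=C^0:=\emptyset$ and $k:=1$.

**Step 1:** Compute $x^k$ from $x^{k-1}$ by the PPA, and form the sets (2.3).

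**Step 2:** Test whether $\|H_F(x^k)\|\le M_1$, $(P^k,N^k,C^k)=(P^{k-1},N^{k-1},C^{k-1})$ and $P^k\cup N^k\cup C^k=\{1,\dots,n\}$. If the test fails, increase $k$ by one and return to Step 1.

**Step 3:** Put $y^{k,0}:=x^k$, and repeat the following for $l=0,1,2,\dots$.

- **Step 3.1:** Terminate if $y^{k,l}$ solves NCP($F$). Otherwise, with $J:=(G^k)'(y^{k,l})$ and $\mu_{k,l}:=\|G^k(y^{k,l})\|^\sigma$, compute $d^{k,l}$ satisfying
$$(J^TJ+\mu_{k,l}I)\,d^{k,l}=-J^TG^k(y^{k,l})+r^{k,l},$$
where $r^{k,l}$ is the residual of the linear solver.

- **Step 3.2:** Accept $y^{k,l+1}:=y^{k,l}+d^{k,l}$ if
$$\begin{gathered}
y^{k,l+1}_{P^k}>0,\qquad F_{N^k}(y^{k,l+1})>0,\\
\|G^k(y^{k,l+1})\|\le\gamma^l\|G^k(y^{k,l})\|,\qquad \|y^{k,l+1}-x^k\|\le M_2 .
\end{gathered}\tag{2.4}$$
Otherwise, increase $k$ by one and return to Step 1. □

The algorithm of [2] is the case $\sigma=1$. The linear systems must be solved so accurately that

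$$\|r^{k,l}\|\le\eta\,\mu_{k,l}\,\mathrm{dist}(y^{k,l},Y^k)^2 \tag{2.5}$$

for a constant $\eta$ independent of $k$ and $l$. This is condition (3.10) of [2], written there with the $O$ symbol. The proof in [2] also needs the constant to be uniform in $k$. Without uniformity, every $d^{k,0}$ could be taken long enough to violate (2.4).

Step 3 does not alter the PPA iterates. We therefore regard $\{x^k\}$ as an infinite sequence satisfying (2.2), of which the algorithm may use only an initial part. Lemma 3.1 will show that it converges to a solution $x^*$. The sets $P^*,N^*,C^*$, the mapping $G$ and its zero set $Y$ refer to this limit.

**Assumption 2.2** *There is $c_G>0$ such that $c_G\,\mathrm{dist}(y,Y)\le\|G(y)\|$ for all $y$ near $x^*$.*

Assumptions 2.1 and 2.2 are Assumptions 3.1 and 3.2 of [2].

## 3 Convergence properties of the algorithm

In this section, we prove one lemma for each phase of the algorithm and then deduce the theorem.

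### 3.1 Convergence of the PPA and identification of the index sets

**Lemma 3.1** *Suppose that Assumption 2.1 (ii) holds. Then $H_F(x^k)\to0$, the sequence $\{x^k\}$ converges to some $x^*\in X^*$, and $(P^k,N^k,C^k)=(P^*,N^*,C^*)$ for all large $k$.*

**Proof:** Put $s^k:=x^{k+1}-x^k$, $w:=F(x^{k+1})+c_ks^k$ and $e^k:=\min\{x^{k+1},w\}$. By (2.1) and (2.2),

$$\|e^k\|\le\nu_1^{-1}\beta^k\min\{1,\|s^k\|\}. \tag{3.1}$$

Take $z\in X^*$, let $L$ be a Lipschitz constant of $F$ on $B(z,1/\nu_1)$, and put $u:=x^{k+1}-e^k-z$. The vectors $x^{k+1}-e^k$ and $w-e^k$ are nonnegative and orthogonal, and so are $z$ and $F(z)$. This gives the first inequality below, and monotonicity gives the second:

$$u^T\big(w-e^k-F(z)\big)\le0\le u^T\big(F(x^{k+1})-F(z+e^k)\big).$$

Subtracting, we get $c_ku^Ts^k\le(L+1)\|u\|\|e^k\|$. Since $u=s^k+(x^k-z)-e^k$, it follows that $\|u\|\le(L+1)\|e^k\|/c_k+\|x^k-z\|+\|e^k\|$. As $c_k\le1$, we conclude that

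$$\|x^{k+1}-z\|\le\|x^k-z\|+(L+3)\|e^k\|/c_k. \tag{3.2}$$

By (3.1), $\|e^k\|/c_k=O((\beta/\alpha)^k)\min\{1,\|s^k\|\}$. This is summable, so (3.2) with a fixed $z$ shows that $\{x^k\}$ is bounded. The points of $X^*$ nearest to the $x^k$ are then bounded too, and one $L$ serves for all of them. Taking $z$ nearest to $x^k$ in (3.2) gives $\|s^k\|\le2\,\mathrm{dist}(x^k,X^*)+o(1)\|s^k\|$. Hence $\|s^k\|\le3\,\mathrm{dist}(x^k,X^*)$ for large $k$.

On the other hand, $\min\{a,b\}$ is 1-Lipschitzian in $b$, so

$$\|H_F(x^{k+1})\|\le\nu_2(\|e^k\|+c_k\|s^k\|)=O(\alpha^k\|s^k\|).$$

Thus $H_F(x^k)\to0$, the error bound applies, and for large $k$

$$\|s^k\|\le3\,\mathrm{dist}(x^k,X^*)\le(3/b_H)\|H_F(x^k)\|=O(\alpha^k\|s^{k-1}\|). \tag{3.3}$$

Eventually, therefore, each step is at most half as long as the previous one. So $\{x^k\}$ converges, its limit $x^*$ lies in the closed set $X^*$, and $\|x^k-x^*\|\le2\|s^k\|$ for large $k$. Using (3.3) again,

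$$\|x^k-x^*\|=O(\|H_F(x^k)\|)=O(\rho_k^2),\qquad \rho_k^2=O(\|s^{k-1}\|)\to0 .$$

Consequently, for large $k$, each component of $(x^k,F(x^k))$ is within $\rho_k$ of its limit. It is at most $\rho_k$ if the limit is zero, and it exceeds $\rho_k$ if the limit is positive. By (2.3), the index sets are correct. □

### 3.2 One step of the inexact Levenberg-Marquardt method

**Lemma 3.2** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\eta>0$. Then there are $\delta,K>0$ with the following property. If $y\in B(x^*,\delta)$, $g:=\|G(y)\|>0$, $J:=G'(y)$, $g^2\le\mu\le g$ and*

$$(J^TJ+\mu I)d=-J^TG(y)+r,\qquad\|r\|\le\eta\,\mu\,\mathrm{dist}(y,Y), \tag{3.4}$$

*then $\|d\|\le Kg$ and $\|G(y+d)\|\le Kg^2$.*

**Proof:** All $O$-constants below are independent of $y,\mu,d$ for $y$ near $x^*$. Since $g\to0$ as $y\to x^*$, any point $p=y+O(g)$ lies in a fixed ball about $x^*$ on which the error bound holds and $G'$ is bounded and Lipschitzian. For such $p$,

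$$G(p)=G(y)+J(p-y)+O(g^2). \tag{3.5}$$

Let $\bar y\in Y$ be nearest to $y$. Then $\bar y-y=O(g)$, $r=O(\mu g)$ and, by (3.5), $-G(y)=J(\bar y-y)+O(g^2)$. With $A:=J^TJ+\mu I$, equation (3.4) becomes

$$d=A^{-1}J^TJ(\bar y-y)+A^{-1}J^TO(g^2)+A^{-1}r .$$

Here $\|A^{-1}J^TJ\|\le1$, $\|A^{-1}\|\le1/\mu$ and $\|A^{-1}J^T\|^2=\|A^{-1}J^TJA^{-1}\|\le1/\mu\le1/g^2$. Hence $d=O(g)$.

Put $y^+:=y+d$ and $g_+:=\|G(y^+)\|$, and let $z\in Y$ be nearest to $y^+$. Then $y^+-z=O(g_+)$ by the error bound, and $z=y+O(g)$ because $\|y^+-z\|\le\|y^+-\bar y\|$. Applying (3.5) at $y^+$ and at $z$, and using (3.4) with $\mu\le g$, we find

$$G(y^+)=J(y^+-z)+O(g^2),\qquad J^TG(y^+)=r-\mu d+O(g^2)=O(g^2).$$

The inner product of the first equation with $G(y^+)$ is

$$g_+^2=(y^+-z)^TJ^TG(y^+)+O(g^2g_+)=O(g^2g_+).$$

Thus $g_+=O(g^2)$. □

### 3.3 Convergence theorem

We can now prove [2, Theorem 3.1]. Our statement makes explicit the possibility of finite termination.

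**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 and condition (2.5) hold. Then, for some $k$, Algorithm Hybrid enters Step 3 and never returns to Step 1. Unless it terminates at a solution, at least one of the following holds as $l\to\infty$.*

**(a):** *Every accumulation point of $\{y^{k,l}\}$ solves NCP($F$), and $\|G^k(y^{k,l})\|\to0$ superlinearly.*

**(b):** *$\{y^{k,l}\}$ converges to a solution of NCP($F$), and $\mathrm{dist}(y^{k,l},Y)\to0$ quadratically.*

*Moreover, for every sufficiently large $k$, a run of Step 3 that starts at $x^k$ and obeys (2.5) never returns to Step 1, and it either terminates at a solution or satisfies (b).*

**Proof:** We begin with the last assertion. Take $\delta$ and $K$ from Lemma 3.2. Decrease $\delta$ so that $\delta\le\min\{1,M_2/2\}$ and every $y\in B:=B(x^*,\delta)$ satisfies the bound in Assumption 2.2 and

$$y_{P^*}>0,\qquad F_{N^*}(y)>0,\qquad\|G(y)\|\le\min\{1,\gamma/K\}.$$

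Every zero of $G$ in $B$ then solves NCP($F$). By Lemma 3.1, for all large $k$ the test in Step 2 is passed, the index sets are correct, and

$$\|x^k-x^*\|+\frac{K\|G(x^k)\|}{1-\gamma}\le\delta .$$

Fix such a $k$, drop it from the notation, and put $g_l:=\|G(y^l)\|$. Note that $y^0\in B$.

Suppose that $y^0,\dots,y^l$ have been generated, lie in $B$ and do not solve NCP($F$). Let $y^{l+1}$ be the next trial point. For $j\le l$ we have $0<g_j\le1$ and $\mathrm{dist}(y^j,Y)\le1$, so (2.5) allows us to apply Lemma 3.2:

$$\|d^j\|\le Kg_j,\qquad g_{j+1}\le Kg_j^2\le\gamma g_j .$$

Hence $g_j\le\gamma^jg_0$, and

$$\|y^{l+1}-x^*\|\le\|y^0-x^*\|+\frac{Kg_0}{1-\gamma}\le\delta,\qquad g_{l+1}\le(K\gamma^lg_0)\,g_l\le\gamma^lg_l .$$

So $y^{l+1}$ lies in $B$ and passes all four tests in (2.4). By induction, the run never returns to Step 1.

If the run is infinite, its steps are summable. Then $\{y^l\}$ converges to a zero of $G$ in $B$, which solves NCP($F$). Since $G$ is Lipschitzian on bounded sets,

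$$\mathrm{dist}(y^{l+1},Y)=O(g_{l+1})=O(g_l^2)=O\big(\mathrm{dist}(y^l,Y)^2\big).$$

This proves (b).

It follows that the algorithm remains in Step 3 at this $k$ or at an earlier one. In any infinite run of Step 3, the third test in (2.4) gives $\|G^k(y^{k,l})\|\to0$ superlinearly. By the first two tests, each accumulation point $\hat y$ satisfies $\hat y_{P^k}\ge0$ and $F_{N^k}(\hat y)\ge0$, as well as $G^k(\hat y)=0$. The three index sets cover $\{1,\dots,n\}$, so $\hat y$ solves NCP($F$), and (a) holds. □

We add two remarks on the proof.

- In [2], the convergence theorem for the PPA is quoted for Lipschitzian $F$, and the one for the ILMM is quoted for $\sigma=2$, although the algorithm uses $\sigma=1$. The proof above needs no global Lipschitz constant and covers all $\sigma\in[1,2]$.

- For large $k$, the iterates themselves converge quadratically to their limit $\hat y$, because $\|y^{l+1}-\hat y\|\le Kg_{l+1}/(1-\gamma)=O(g_l^2)=O(\|y^l-\hat y\|^2)$.

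### 3.4 Error bound for the system of equations

The authors of [2] ask in their concluding section for a milder or simpler sufficient condition for Assumption 2.2. The next theorem shows that their other assumptions already suffice. We have not found it in the literature, although Behling and Iusem [1] proved a related restriction on the solution sets of smooth equations with an error bound. The proof begins with a standard argument of Minty [12].

**Theorem 3.2** *Let $F$ be continuously differentiable and monotone on $\Re^n$, and suppose that Assumption 2.1 (ii) holds. Then the bound in Assumption 2.2 holds at every $x^*\in X^*$. In particular, Assumption 2.2 may be omitted from Theorem 3.1.*

**Proof:** First, we show that $X^*$ is convex and $F$ is affine on it, using only continuity and monotonicity. For $x,y\in X^*$,

$$0\le(x-y)^T(F(x)-F(y))=-x^TF(y)-y^TF(x)\le0,$$

so all three products vanish. Let $t\in[0,1]$, $p:=(1-t)x+ty$ and $q:=(1-t)F(x)+tF(y)$. Then $p,q\ge0$ and $p^Tq=0$. Because $(x-y)^T(F(x)-F(y))=0$, every $w\in\Re^n$ satisfies

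$$(w-p)^T(F(w)-q)=(1-t)(w-x)^T(F(w)-F(x))+t(w-y)^T(F(w)-F(y))\ge0 .$$

Put $w=p+\tau(q-F(p))$, divide by $\tau$ and let $\tau\downarrow0$. This gives $F(p)=q$, and hence $p\in X^*$.

Next, put $M:=F'(x^*)$ and $\ell(x):=F(x^*)+M(x-x^*)$, and let $S$ be the solution set of NCP($\ell$). We show that $S=X^*$. The mapping $\ell$ is monotone, so $S$ is convex by the first paragraph. Differentiating along segments in $X^*$ gives $F(x)-F(y)=F'(y)(x-y)$ for $x,y\in X^*$. Taking $y=x^*$, we see that $F=\ell$ on $X^*$, so $X^*\subseteq S$. It also follows that, for each $y\in X^*$, the matrices $F'(y)$ and $M$ agree on the subspace $V$ parallel to the affine hull of $X^*$.

Let $z\in S$, and suppose that $y\in X^*$ satisfies $F'(y)(z-y)=M(z-y)$. For $t\in[0,1]$, the point $y_t:=y+t(z-y)$ lies in $S$, and $F(y_t)=\ell(y_t)+o(t)$ as $t\downarrow0$. Thus $\|H_F(y_t)\|=o(t)$, and the error bound gives

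$$\mathrm{dist}(y_t,X^*)=o(t). \tag{3.6}$$

The choice $y=x^*$ is admissible. Since $X^*\subseteq x^*+V$, (3.6) then yields $z\in x^*+V$. The projection $y$ of $z$ onto $X^*$ is therefore admissible as well. For this $y$, the left side of (3.6) equals $t\|z-y\|$, so $z=y\in X^*$.

Finally, put $J:=G'(x^*)$. For $x$ near $x^*$, write $x=z+h$ with $z-x^*\in\ker J$ and $h\perp\ker J$. The equation $J(z-x^*)=0$ says that $\ell_{P^*\cup C^*}(z)=0$ and $z_{N^*\cup C^*}=0$. Also $z_{P^*}>0$ and $\ell_{N^*}(z)>0$, because $z$ is near $x^*$. Hence $z\in S=X^*$, so $F(z)=\ell(z)$ and $G(z)=0$. By the continuity of $G'$,

$$G(x)=G(x)-G(z)=Jh+o(\|h\|)\qquad\text{as }x\to x^*.$$

Since $J$ is injective on $(\ker J)^\perp$, we obtain $\mathrm{dist}(x,Y)\le\|h\|=O(\|G(x)\|)$. □

## 4 Concluding Remarks

We have derived the convergence theorem of [2] from the chain (1.2), a one-step estimate for the ILMM and one induction. We have also shown that, for a continuously differentiable mapping that is monotone on $\Re^n$, the error bound for the NCP implies the error bound for the system (1.1).

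Two questions are not settled here.

(i) The proofs of Lemma 3.1 and Theorem 3.2 use monotonicity at points that may lie outside the nonnegative orthant. It would be useful to know what remains true when $F$ is monotone only on the orthant.

(ii) Lemma 3.1 gives no computable test of whether the index sets have been identified. This problem, raised in [2], is not addressed by our argument.
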